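\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nC}[1]{\|#1\|_{\bm C}^2}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{A Short Proof of Local Dissensus Stability for\\
PCA Opinion Dynamics on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the dissensus theorem of Zhang, Al-Abri and Zhang, which concerns $N$ opinions on the unit sphere that follow the Oja principal component analysis (PCA) flow of their own covariance on a complete unweighted graph. For every split of the agents into two non-empty groups, the corresponding set of dissensus states is shown to be locally exponentially stable. The proof consists of one identity and two bounds on a variance, and needs no linearization. It gives an explicit neighborhood of attraction and the optimal exponent. The same identity shows that consensus is unstable, and determines the exact regions of attraction for two and three agents.
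\end{abstract}

\section{Introduction}

Models of opinion dynamics describe how local exchanges lead a social group to agree or to split into camps \cite{PT}. When opinions are unit vectors, averaging with positive weights promotes consensus \cite{MTG}, and two opposed camps are usually obtained by giving some edges negative weights \cite{CLP,Alt13}. Zhang, Al-Abri and Zhang \cite{ZAZ} proposed a mechanism that needs no negative edges. Each agent follows the Oja principal component analysis (PCA) flow \cite{Oja} of the current covariance of all opinions. Their main theorem states that dissensus is locally asymptotically stable for any number $N$ of agents.

The argument in \cite{ZAZ} computes the diagonal blocks of the Jacobian and shows that they are negative definite. This does not by itself imply stability, since the off-diagonal blocks are omitted and the full Jacobian is singular. Lyapunov arguments are given there for $N\le3$, and the case $N\ge4$ is left for future work. The same authors return to dissensus on the sphere in \cite{ZAZ22}. We know that work only through \cite{Alt25}, which adapts its construction of Jacobian eigenvectors to self-attention models. Well-posedness and low-dimensional reductions for a family of flows containing the present one are studied in \cite{Li}. The closest argument known to us is due to Huh and Kim \cite[Appendix~C.3]{HK}. They use a signed diameter to prove convergence to two antipodal clusters in a different model, where the coupling depends only on the mean opinion.

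In this paper, we prove the dissensus theorem directly for the nonlinear system. The main difficulty in \cite{ZAZ} is that the covariance moves with the opinions. We avoid it by never differentiating the covariance. All agents see the same matrix, so the distance between two of them obeys an equation that involves only variances in three directions. Once the signs in one camp are reversed, the variance along an opinion is of order one near dissensus, and the variance along a difference of opinions is of higher order than its squared length. The result is a logistic inequality that holds on the whole state space. No Jacobian, eigenvalue computation, center manifold or bootstrap argument is needed.

The tools are standard. The reversal of signs is the gauge transformation of \cite{Alt13}. Diameters serve as Lyapunov functions in \cite{Mor}, and on spheres in \cite{CH,HK}. The rank-one case of our basic identity is contained in \cite[Lemma~2.2]{HK}. Deducing convergence from finite arc length is the method of \cite{BB}.

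The contributions of this paper, all for the complete unweighted graph, are the following. The first is the short proof of local stability for every $N$ and every split, with an explicit neighborhood and the optimal exponent (Theorem~\ref{main}). The second is to derive the instability of consensus and the $2$-agent result of \cite{ZAZ} from the same identity. The third is the exact region of attraction for three agents, which corrects and extends the region given in \cite{ZAZ}.

Section~\ref{formulation} sets up the model, Section~\ref{analysis} contains the stability analysis, and Section~\ref{conclusion} concludes. A computation needed only for comparison with \cite{ZAZ} is placed in Section~\ref{proofs}.

\section{Problem Formulation}\label{formulation}

Let $\cV=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ holds an opinion $\bm v_i\in\mathbb S^{d-1}\subset\mathbb R^d$, where $d\ge2$, and $\bm v=(\bm v_1,\dots,\bm v_N)$ is the state of the group.

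\begin{assumption}
As in \cite{ZAZ}, the interaction graph is complete and every edge has weight $1$.
\end{assumption}

With $\bar{\bm v}=\frac1N\sum_k\bm v_k$, the covariance matrix and the PCA opinion dynamics are
\begin{align}
\bm C&=\sum_{k\in\cV}(\bm v_k-\bar{\bm v})(\bm v_k-\bar{\bm v})^\intercal,\label{cov}\\
\dot{\bm v}_i&=(\bm I-\bm v_i\bm v_i^\intercal)\bm C\bm v_i,\qquad i\in\cV.\label{dyn}
\end{align}
The vector field is smooth and tangent to the compact manifold $(\mathbb S^{d-1})^N$, so solutions are unique and exist for all time. We write $\nC{\bm x}=\bm x^\intercal\bm C\bm x$. The usual formulas for a variance give
\begin{equation}\label{var}
\nC{\bm x}=\frac1N\sum_{k<l}\ip{\bm v_k-\bm v_l}{\bm x}^2\le\sum_k\ip{\bm v_k}{\bm x}^2 .
\end{equation}

\begin{definition}[Consensus and Dissensus]
A state is a consensus if all opinions are equal. Given a split of $\cV$ into non-empty groups $\cV_1,\cV_2$, the dissensus set $\cD$ consists of the states with $\bm v_i=-\bm v_j$ for all $i\in\cV_1$ and $j\in\cV_2$.
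\end{definition}

For a given split, we put
\[
n_1=|\cV_1|,\qquad n_2=|\cV_2|,\qquad\lambda=\frac{4n_1n_2}{N}.
\]

\begin{remark}\label{meaning}
Rotating all opinions together maps $\cD$ to itself, so no dissensus equilibrium is isolated. Asymptotic stability must therefore refer to the set $\cD$, as it does in the Lyapunov arguments of \cite{ZAZ}. We also prove that every point of $\cD$ is Lyapunov stable and that every nearby solution converges to a single point of $\cD$.
\end{remark}

\section{Stability Analysis of the PCA-Based Opinion Dynamics}\label{analysis}

Along a solution of \eqref{dyn}, each of the vectors $\pm\bm v_i$ solves the same equation
\begin{equation}\label{oja}
\dot{\bm x}=\bm C(t)\bm x-\nC{\bm x}\,\bm x .
\end{equation}

\begin{lemma}\label{pair}
Let $\bm x,\bm y$ be unit-length solutions of \eqref{oja}. Then $\beta=1-\ip{\bm x}{\bm y}$ satisfies
\begin{equation}\label{key}
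\dot\beta=\nC{\bm x-\bm y}-\big(\nC{\bm x}+\nC{\bm y}\big)\beta .
\end{equation}
\end{lemma}
\begin{proof}
The product rule gives
\[
\dot\beta=-2\bm x^\intercal\bm C\bm y+\big(\nC{\bm x}+\nC{\bm y}\big)(1-\beta),
\]
which is \eqref{key}.
\end{proof}

\subsection{Instability of Consensus for $N$ Agents}

\begin{theorem}\label{consensus}
Under \eqref{dyn}, every consensus state is unstable.
\end{theorem}
\begin{proof}
Choose any split. Start $\cV_1$ at a common opinion $\bm x$ and $\cV_2$ at a common opinion $\bm y\ne\bm x$. Such states come arbitrarily close to any consensus. By uniqueness for \eqref{oja}, each group stays together, so $\bm C=\frac\lambda4(\bm x-\bm y)(\bm x-\bm y)^\intercal$. With $\beta=1-\ip{\bm x}{\bm y}$ we have $\nC{\bm x-\bm y}=\lambda\beta^2$ and $\nC{\bm x}=\nC{\bm y}=\lambda\beta^2/4$. Thus \eqref{key} becomes
\begin{equation}\label{two}
\dot\beta=\frac\lambda2\,\beta^2(2-\beta).
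\end{equation}
Since $\beta(0)>0$, it follows that $\beta(t)\to2$.
\end{proof}

\subsection{Lyapunov-Based Stability of Dissensus for $N$ Agents}

Fix a split. Let $\bm w_i=\bm v_i$ on $\cV_1$ and $\bm w_i=-\bm v_i$ on $\cV_2$, and define
\[
\beta_{ij}=1-\ip{\bm w_i}{\bm w_j}=\tfrac12\|\bm w_i-\bm w_j\|^2,\qquad
V=\max_{i,j}\beta_{ij}.
\]
Then $V=0$ exactly on $\cD$.

\begin{theorem}\label{main}
For every $N\ge2$, $d\ge2$ and every split into two non-empty groups, the set $\cD$ is locally exponentially stable under \eqref{dyn}, and each of its points is a Lyapunov stable equilibrium. More precisely, suppose that
\[
V(0)<\rho:=\frac{2\lambda}{N+4\lambda},\quad\text{and put}\quad K=\frac{V(0)}{1-V(0)/\rho}.
\]
Then there is a state $\bm v^\infty\in\cD$ such that, for all $t\ge0$ and $i\in\cV$,
\begin{align}
V(t)&\le Ke^{-2\lambda t},\label{decay}\\
\|\bm v_i(t)-\bm v_i^\infty\|&\le\frac{2N}{\lambda}\sqrt{2K}\,e^{-\lambda t}.\label{limit}
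\end{align}
\end{theorem}
\begin{proof}
We bound the two terms of \eqref{key}. The inequality in \eqref{var} gives
\begin{equation}\label{upper}
\nC{\bm w_i-\bm w_j}\le\sum_k(\beta_{jk}-\beta_{ik})^2\le NV^2 .
\end{equation}
In the equality in \eqref{var}, keep only the $n_1n_2$ pairs that join the two groups. Since $(2-a)^2\ge4(1-a)$,
\begin{equation}\label{lower}
\nC{\bm w_i}\ge\frac1N\sum_{k\in\cV_1,\,l\in\cV_2}(2-\beta_{ik}-\beta_{il})^2\ge\lambda(1-2V).
\end{equation}
As a maximum of finitely many smooth functions of time, $V$ has a right derivative $D^+V$, equal to $\dot\beta_{ij}$ for some pair with $\beta_{ij}=V$. Hence Lemma~\ref{pair} gives, at every state,
\begin{equation}\label{logistic}
D^+V\le NV^2-2\lambda(1-2V)V=-2\lambda V(1-V/\rho).
\end{equation}
By the comparison lemma,\footnote{If $g$ is locally Lipschitz, $V$ is continuous, $D^+V\le g(V)$, $\dot u=g(u)$ and $V(0)\le u(0)$, then $V\le u$ for as long as both are defined \cite[Lemma~3.4]{Kha}.} $V(t)$ is at most the solution $K/(e^{2\lambda t}+K/\rho)$ of this logistic equation. This proves \eqref{decay}.

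It remains to rule out a drift along $\cD$. We have $\bm C\bm v_i=\sum_k\ip{\bm v_k-\bar{\bm v}}{\bm v_i}\bm v_k$, with coefficients at most $2$ in absolute value. The component of $\bm v_k$ orthogonal to $\bm v_i$ has length at most $\|\bm w_k-\bm w_i\|\le\sqrt{2V}$. Therefore
\[
\|\dot{\bm v}_i\|\le2N\sqrt{2V}.
\]
Thus $\cD$ consists of equilibria, and integrating over $[t,\infty)$ with \eqref{decay} gives the limit $\bm v^\infty\in\cD$ and the bound \eqref{limit}.

Finally, let $\bm v^*\in\cD$ and $\max_i\|\bm v_i(0)-\bm v_i^*\|\le\delta\le\sqrt\rho/2$. Then $V(0)\le2\delta^2$ and $K\le4\delta^2$. By \eqref{limit}, $\bm v(t)$ is within $O(\delta)e^{-\lambda t}$ of $\cD$ and within $O(\delta)$ of $\bm v^*$ for all $t\ge0$. These are the two stability claims.
\end{proof}

\begin{remark}
The exponent in \eqref{decay} is optimal. On the solutions in \eqref{two} we have $V=2-\beta$, so $\dot V=-\frac\lambda2(2-V)^2V\ge-2\lambda V$. We do not claim that $\rho$ is optimal. For groups of equal size, $\lambda=N$ and $\rho=2/5$. In that case it suffices, whatever $N$ and $d$ are, that all angles between the $\bm w_i(0)$ are at most $53^\circ$.
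\end{remark}

\begin{remark}\label{blocks}
The theorem in \cite{ZAZ} is phrased as the negative definiteness on $\cD$ of the diagonal Jacobian blocks $\bm A_i$, from which stability is then inferred. Theorem~\ref{main} does not use these blocks. For completeness, the statement about them is verified in Section~\ref{proofs}.
\end{remark}

\subsection{Exact Regions of Attraction for Two and Three Agents}

\begin{theorem}
For $N=2$, a solution of \eqref{dyn} converges to a dissensus state if and only if $\bm v_1(0)\ne\bm v_2(0)$.
\end{theorem}
\begin{proof}
Equal opinions stay equal. Otherwise \eqref{two} gives $V=2-\beta\to0$, and Theorem~\ref{main} applies from some time on.
\end{proof}

For three agents, the pair that starts closest is the pair that merges.

\begin{theorem}\label{three}
For $N=3$ and any $d\ge2$, a solution of \eqref{dyn} converges to a state with $\bm v_1=\bm v_2=-\bm v_3$ if and only if, at $t=0$,
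\begin{equation}\label{closest}
\ip{\bm v_1}{\bm v_2}>\max\{\ip{\bm v_1}{\bm v_3},\ip{\bm v_2}{\bm v_3}\}.
\end{equation}
In particular, almost every solution for $N=3$ converges to a dissensus state.
\end{theorem}
\begin{proof}
Let $a=1-\ip{\bm v_1}{\bm v_3}$, $b=1-\ip{\bm v_2}{\bm v_3}$ and $c=1-\ip{\bm v_1}{\bm v_2}$, all of which lie in $[0,2]$. By \eqref{var},
\begin{align*}
\nC{\bm v_1-\bm v_2}&=2c^2+\tfrac23(a-b)^2,\\
\nC{\bm v_1}&=\tfrac23(a^2-ac+c^2),\\
\nC{\bm v_2}&=\tfrac23(b^2-bc+c^2).
\end{align*}
So \eqref{key} reads
\[
\tfrac32\dot c=3c^2+(a-b)^2-c\,(a^2+b^2+2c^2-ac-bc),
\]
and permuting $a,b,c$ gives the equations for $a$ and $b$. Subtracting, we find that $\Delta=b-c$ satisfies $\dot\Delta=\frac23R\Delta$, where
\[
R=a(2-a)+b(2+a-2b)+c(2+a-2c).
\]
Hence the sign of $b-c$ never changes, and by symmetry the same holds for $a-b$ and $a-c$. If the solution converges as stated, then \eqref{closest} holds for large $t$, and therefore at $t=0$.

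Conversely, assume \eqref{closest}. After exchanging agents $1$ and $2$ if necessary, $c<b\le a$ for all $t$. Since $b\ge\Delta$ and $2-c\ge\Delta$,
\[
R\ge b(2-b)+c(2-c)\ge\Delta(2-b+c)=\Delta(2-\Delta).
\]
Thus $\dot\Delta\ge\frac23\Delta^2(2-\Delta)$ with $\Delta(0)>0$, so $\Delta\to2$. This forces $c\to0$ and $a,b\to2$. Hence $V\to0$ for the split $\{1,2\},\{3\}$, and Theorem~\ref{main} gives convergence to a single state. The last claim follows because ties among $a,b,c$ occur on a set of measure zero.
\end{proof}

\begin{remark}
The $3$-agent theorem of \cite{ZAZ} takes $d=2$ and assumes that $\ip{\bm v_1}{\bm v_3}$ and $\ip{\bm v_2}{\bm v_3}$ are initially negative. Its proof also uses $\ip{\bm v_1}{\bm v_2}\ge0$, and these three conditions imply \eqref{closest}. The first two alone do not ensure convergence to dissensus. The vertices of an equilateral triangle satisfy both, but they have $\bm C=\frac32\bm I$ and so form an equilibrium.
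\end{remark}

\section{Conclusion}\label{conclusion}

In this paper, the local stability of dissensus under the PCA opinion dynamics on a complete graph was reduced to the identity \eqref{key} and the variance bounds \eqref{upper} and \eqref{lower}. This provides the $N$-agent Lyapunov analysis left open in \cite{ZAZ} for that graph. The same identity gives the instability of consensus and the exact regions of attraction for $N\le3$. Almost global convergence for $N\ge4$ and the case of incomplete graphs are not addressed here.

\section{Proofs}\label{proofs}

We verify the statement in Remark~\ref{blocks}. Let $\bm v\in\cD$. By symmetry we may take $i\in\cV_1$. Put $\bm s=\bm v_i$ and $\mu=2n_2/N$. Then $\bm C=\lambda\bm s\bm s^\intercal$ and $\bm v_i-\bar{\bm v}=\mu\bm s$.

Move $\bm v_i$ alone in a direction $\bm u\perp\bm s$. To first order, $\bm C$ changes by $\mu(\bm u\bm s^\intercal+\bm s\bm u^\intercal)$, so $\bm C\bm v_i$ changes by $\mu\bm u$ and $\nC{\bm v_i}$ does not change. By \eqref{oja}, the $i$th diagonal block acts on the tangent space as multiplication by $-m_i$, where
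\[
m_i=\lambda-\mu=\frac{2n_2(2n_1-1)}{N}>0 .
\]
In \cite{ZAZ} this block is extended to $\mathbb R^d$ as
\begin{align*}
\bm A_i={}&\bm C+\ip{\bm v_i-\bar{\bm v}}{\bm v_i}\bm I-(\bm v_i-\bar{\bm v})\bm v_i^\intercal-\nC{\bm v_i}\bm I\\
&-2\bm v_i\bm v_i^\intercal\bm C+2\bm v_i\bm v_i^\intercal(\bm v_i-\bar{\bm v})\bm v_i^\intercal .
\end{align*}
Substituting the values above gives $\bm A_i=-m_i(\bm I+\bm s\bm s^\intercal)$, which is negative definite.

\end{document}
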